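# Entropy Minimization at a Jump to a Lattice Bound

Claude

*Autonomous unpublished manuscript*

We determine the error made when a function on a compact subset of $\mathbb R^d$ is estimated from its moments of degree at most $n$ by minimizing an entropy over a strip $[\alpha,\beta]$. The bounds are continuous, the entropy satisfies mild smoothness conditions, and the function is $C^1$ and strictly inside the strip on an interior subset $E$ and equal to $\alpha$ elsewhere. For every convex body $E$, the entropy gap is asymptotic to $n^{-2}$ times a weighted boundary integral of the width of $E$. We compute the weight for nonnegative $L^2$ estimation. The gap is still of order $n^{-2}$ when $E$ has a $C^2$ boundary, but it is of order $n^{-2}\log n$ for nonconvex plane polygons.

## 1. INTRODUCTION

Let $K\subset\mathbb R^d$ be compact, and let $\Pi_n$ be the space of real polynomials of total degree at most $n$. Let $\phi:\mathbb R\to(-\infty,+\infty]$ be proper, lower semicontinuous, essentially smooth and strictly convex on its domain, with $\phi^*$ finite. An unknown function $f$ in a known strip $[\alpha,\beta]$ is estimated by the solution $x_n$ of

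$$\inf\left\{\int_K\phi(x)\,dt:\ \alpha\le x\le\beta,\ \int_K(x-f)p\,dt=0\ \text{ for all }p\in\Pi_n\right\}.\tag{$P_n$}$$

Borwein, Lewis, and Limber [6] showed, under a constraint qualification, that the bounds act by truncation:

$$x_n=\alpha\vee(\phi^*)'(p_n)\wedge\beta,\qquad p_n\in\Pi_n.\tag{1.1}$$

We ask how much accuracy the truncation buys. Suppose that $f$ lies strictly inside the strip on a set $E$ and jumps to $\alpha$ across $\partial E$. The set $E$ is not part of the data of $(P_n)$. A bounded polynomial needs a layer of width $1/n$ to follow a jump. The polynomial in (1.1), however, may be very negative outside $E$ at no cost, and this allows a layer of width $1/n^2$.

We measure the error by the entropy gap

$$\Delta_n=\int_K\phi(f)\,dt-\int_K\phi(x_n)\,dt.$$

Under the regularity conditions on $\phi,\alpha,\beta,f$ in Assumption A below, we prove that for every convex body $E\subset\operatorname{int}K$,

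$$\lim_{n\to\infty}n^2\Delta_n=\frac14\int_{\partial E}\Gamma(e)\,w(e)\,dS(e).\tag{1.2}$$

Here $w(e)$ is the width of $E$ in the direction normal to $\partial E$ at $e$, and $\Gamma(e)\in(0,\infty)$ depends only on $\phi,\alpha(e),f(e),\beta(e)$. No smoothness of $\partial E$ is needed. With $\alpha\equiv0$ and $\beta\equiv+\infty$, two cases are the following.

- **Boltzmann–Shannon entropy.** For an absolute constant $\gamma\in(0,\infty)$,
$$n^2\int_K f\log(f/x_n)\,dt\to\frac\gamma4\int_{\partial E}fw\,dS.$$
- **$L^2$ estimation.** If $j_0$ is the first positive zero of the Bessel function $J_0$, then
$$n^2\|x_n-f\|_2^2\to\frac{j_0^2J_1(j_0)^2}{4}\int_{\partial E}f^2w\,dS.$$

For $f=\chi_E$, the $L^2$ error without the bound is at least of order $n^{-1/2}$, so positivity doubles the order of convergence. Under Assumption A we also show that $\Delta_n$ has exact order $n^{-2}$ for domains with $C^2$ boundary, and $n^{-2}\log n$ for nonconvex polygons.

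Borwein and Lewis [5] proved norm convergence of Boltzmann–Shannon estimates. The rates there and in Barron and Sheu [1] come from approximating $\log f$, and do not apply when $f$ vanishes on an open set. The superresolution bounds of Lewis [10] and Putinar [11] concern functions that equal one of the two bounds almost everywhere. Discontinuous densities were studied numerically by Biswas and Bhattacharya [2]. Henrion, Lasserre, and Mevissen [7] proved $L^2$ convergence of polynomial estimates for such densities. Kousholt and Schulte [8] obtained a bound of order $1/n$ for the squared $L^2$ distance between characteristic functions of plane convex bodies with equal moments. We know of no earlier determination of the order of $\Delta_n$ at a jump to a bound, even for $d=1$.

Several of the ideas we use are classical. The passage between polynomials and entire functions of exponential type goes back to Bernstein and Levitan; see [3, 15]. The scale $n^{-2}$ and Bessel functions are familiar from orthogonal polynomials near an endpoint. Widths govern the growth of polynomials outside a convex body in the work of Rivlin and Shapiro [12] and Kroó and Schmidt [9]. The division of the proof into a lower limit and a matching construction follows the pattern of $\Gamma$-convergence.

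## 2. PRELIMINARY DEFINITIONS

The following hypotheses are in force throughout.

*Assumption* A.

(A1) The functions $\alpha:K\to\operatorname{dom}\phi$ and $\beta:K\to(-\infty,+\infty]$ are continuous, and $\alpha<\beta\wedge\sup\operatorname{dom}\phi$. The function $\phi$ is Hölder continuous on each compact subinterval of its domain.

(A2) The set $E\subset\operatorname{int}K$ is compact with nonempty interior. On $K\setminus E$ we have $f=\alpha$. On $E$ we have $\alpha<f<\beta$, and $f|_E$ extends to a $C^1$ function on $\mathbb R^d$.

(A3) On a neighborhood of $f(E)$, $\phi$ is $C^2$ and $\phi''>0$.

Our statements are invariant under translation and dilation, so we take $0\in\operatorname{int}E$ and $\operatorname{diam}K\le1/4$. Put $D(t)=\operatorname{dist}(t,\partial E)$. The letters $c,C$ denote positive constants independent of $n$, and degrees are taken sufficiently large. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$.

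Extend $g=\phi'(f)$ from $E$ to a $C^1$ function on $\mathbb R^d$. Jackson's theorem [15] gives $g_n\in\Pi_n$ with

$$\delta_n=\max_K|g_n-g|=o(1/n).$$

Let $T_t(v)=\alpha(t)\vee(\phi^*)'(v)\wedge\beta(t)$. By [6, Lemma 3.1], the restriction of $\phi$ to $[\alpha(t),\beta(t)]$ has conjugate $\phi_t^*(v)=vT_t(v)-\phi(T_t(v))$, with derivative $T_t(v)$. Define

$$\begin{aligned}\ell^+(t,v)&=\phi_t^*(v)+\phi(f(t))-f(t)v&&(t\in E),\\ \ell^-(t,v)&=\phi_t^*(v)+\phi(\alpha(t))-\alpha(t)v&&(t\in K).\end{aligned}$$

Let $\ell=\ell^+$ on $E$ and $\ell=\ell^-$ off $E$, and put $L(p)=\int_K\ell(t,p(t))\,dt$.

**LEMMA 2.1.** *The functions $\ell^\pm$ are continuous and nonnegative, and $\ell^-$ is nondecreasing in $v$. For $t\in E$ we have $\ell^+(t,g(t))=0<\ell^-(t,g(t))$ and*

$$\ell^+(t,v)\ge c\min\{|v-g(t)|,\ |v-g(t)|^2\}.\tag{2.1}$$

*There is $\theta>0$ such that, for every $A>0$,*

$$|\partial_v\ell^+(t,v)|\le C_A|v-g(t)|\quad(|v|\le A),\qquad \ell^-(t,v)\le C_A(1+|v|)^{-\theta}\quad(v\le A).\tag{2.2}$$

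*Moreover $\Delta_n=\min_{\Pi_n}L$, and (1.1) holds for any minimizer $p_n$.*

*Proof.* The map $(t,v)\mapsto T_t(v)$ is continuous with values in $\operatorname{dom}\phi$, so $\ell^\pm$ are continuous. They are nonnegative by the Fenchel–Young inequality, and $\partial_v\ell^-=T_t-\alpha(t)\ge0$. Since $T_t(g(t))=f(t)$ on $E$, the assertions at $v=g(t)$ follow from strict convexity.

The derivative $\partial_v\ell^+=T_t(v)-f(t)$ is nondecreasing. By (A2), (A3) and compactness, it is comparable to $v-g(t)$ for small $|v-g(t)|$, uniformly in $t$. This gives (2.1) and the first part of (2.2). For $v\le-1$, (A1) gives $a\in(0,1)$ with

$$\ell^-(t,v)\le\sup_{u\ge0}(Cu^a-u|v|)=C'|v|^{-a/(1-a)},$$

which gives the second part.

By (2.1), $L$ has a minimizer $p_n$ on $\Pi_n$. Differentiation shows that $T_t(p_n(t))$ is feasible for $(P_n)$. Every feasible $x$ satisfies $\phi(x)\ge xp_n-\phi_t^*(p_n)$, with equality only where $x=T_t(p_n)$. Integration yields (1.1) and $\Delta_n=L(p_n)$. ∎

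Define the Fejér polynomial $\Phi_M$, of degree $M-1$, by

$$\Phi_M\left(\sin^2\frac\vartheta2\right)=\left(\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\right)^2,$$

and write $\operatorname{sinc}z=(\sin z)/z$. For $M\ge2$,

$$0\le\Phi_M(u)\le\min\{1,(M^2u)^{-1}\}\quad(0\le u\le1),\tag{2.3}$$

$$\Phi_M(u)\ge1+M^2|u|/4\quad(u\le0).\tag{2.4}$$

The second inequality holds because all zeros of $\Phi_M$ are positive and $\Phi_M'(0)=-(M^2-1)/3$. Also

$$\Phi_M(z^2/M^2)\to\operatorname{sinc}^2z\quad\text{locally uniformly in }\mathbb C.\tag{2.5}$$

For each $\sigma\in(0,1)$, all large $M$ and all $\tau\ge0$,

$$\Phi_M\left(-\sinh^2\frac\tau2\right)=\left(\frac1M\sum_{k=0}^{M-1}\exp\frac{(M-1-2k)\tau}2\right)^2\ge c_\sigma\exp(\sigma M\tau).\tag{2.6}$$

We use three classical inequalities.

- **Bernstein** [3]. If $h$ is entire of exponential type at most $\sigma$ and $|h|\le m$ on $\mathbb R$, then $|h'|\le\sigma m$ on $\mathbb R$ and $|h(z)|\le m\exp(\sigma|\operatorname{Im}z|)$.
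- **Remez** [4]. If a polynomial $q$ of degree at most $n$ satisfies $|q|\le1$ on $[0,1]$ outside a set of measure $\mu\le1/2$, then $|q|\le\exp(Cn\sqrt\mu)$ on $[0,1]$.
- **Markov** [16]. If $E$ is a convex body and $p\in\Pi_m$, then $\max_E|\nabla p|\le C_Em^2\max_E|p|$.

Surface measure on $\partial E$ is denoted by $dS$; it is counting measure if $d=1$. If $E$ is convex, almost every $e\in\partial E$ has a unique outer unit normal $\nu_e$. We consider only such points, and put

$$a_e(t)=\langle e-t,\nu_e\rangle,\qquad w(e)=\max_Ea_e.$$

Both $\nu_e$ and $w(e)$ are continuous on the set of these points.

## 3. THE EDGE FUNCTIONAL

In this section we define $\Gamma$ and prove the lower bound in (1.2).

Let $\mathcal B$ be the space of entire functions $H$, real on $\mathbb R$, with $|H(z^2)|\le C_H\exp|\operatorname{Im}z|$. For $e\in\partial E$ put

$$I_e(H)=\int_{-\infty}^0\ell^-(e,g(e)+H(s))\,ds+\int_0^\infty\ell^+(e,g(e)+H(s))\,ds,$$

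$$\Gamma(e)=\inf_{H\in\mathcal B}I_e(H).\tag{3.1}$$

We call $H\in\mathcal B$ *regular* if it has two properties. First,

$$H(s)\le C-c\exp(c\sqrt{-s})\qquad(s\le0).\tag{3.2}$$

Second, for some $\sigma<1$ there are real polynomials $q_N$ of degree at most $\sigma N$ such that $q_N(s/4N^2)\to H(s)$ locally uniformly and

$$q_N(u)\le C\quad(u\le0),\qquad|q_N(u)|\le\frac C{1+N^2u}\quad(0\le u\le1).\tag{3.3}$$

A regular $H$ satisfies $|H(s)|\le C/(1+s)$ for $s\ge0$. By (2.2) and dominated convergence, $I_e(H)$ is then finite and continuous in $e$.

**LEMMA 3.1.** *If $H\in\mathcal B$ and $I_e(H)<\infty$, there are regular $H_k\to H$, locally uniformly, with $\limsup I_e(H_k)\le I_e(H)$.*

*Proof.* Since $H$ is bounded on $[0,\infty)$, (2.1) gives $H\in L^2(0,\infty)$. Replacing $H(s)$ by $H(\sigma_0^2s)$ multiplies $I_e$ by $\sigma_0^{-2}$. We may therefore assume $|H(z^2)|\le C\exp(\sigma_0|\operatorname{Im}z|)$ with $\sigma_0<1$.

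Fix $\sigma_0<\sigma_1<\sigma<1$. For $0<2\varepsilon\le\sigma_1-\sigma_0$ and $0<\eta\le1$, define

$$h(z)=H(z^2)\operatorname{sinc}^2(\varepsilon z),\qquad H_{\varepsilon,\eta}(z^2)=h(z)-\eta\operatorname{sinc}^2(\sigma z/2).$$

Uniformly in $\varepsilon$ we have $|h(z)|\le C\exp(\sigma_1|\operatorname{Im}z|)$. Hence, for fixed $\eta$, $H_{\varepsilon,\eta}$ satisfies (3.2) uniformly in $\varepsilon$. For $s\ge0$ we have $|H_{\varepsilon,\eta}(s)|\le|H(s)|+C/(1+s)$.

Let $\varepsilon\to0$, using dominated convergence. Then discard the term in $\eta$ on $s<0$, which can only increase $\ell^-$, and let $\eta\to0$. This gives

$$\limsup_{\eta\to0}\lim_{\varepsilon\to0}I_e(H_{\varepsilon,\eta})\le I_e(H).$$

It remains to construct $q_N$ for fixed $\varepsilon,\eta$. Now $|h(z)|\le C(1+|z|^2)^{-1}\exp(\sigma_1|\operatorname{Im}z|)$. Thus

$$\sum_{k\in\mathbb Z}h(N(\vartheta+2\pi k))$$

is entire, even, $2\pi$-periodic and bounded by $C\exp(\sigma_1N|\operatorname{Im}\vartheta|)$. It therefore equals $\tilde q_N(\sin^2(\vartheta/2))$ for a polynomial $\tilde q_N$ of degree at most $\sigma_1N$. The terms with $k\ne0$ contribute $O(N^{-2})$ when $\vartheta\in[-\pi,\pi]$, and also when $N\vartheta$ is complex and bounded.

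Put $q_N=\tilde q_N-\eta\Phi_{\lfloor\sigma N\rfloor}$. The required convergence follows from (2.5), the bound on $[0,1]$ from (2.3), and the bound for $u\le0$ from (2.6). ∎

**LEMMA 3.2.** *The function $\Gamma$ is bounded, and $\inf_{\partial E}\Gamma>0$. There is a sequence of regular $H_k$ such that $\Gamma(e)=\inf_kI_e(H_k)$ for every $e$.*

*Proof.* By Lemma 3.1 and its proof, regular functions exist and $\Gamma$ is the infimum of the continuous functions $e\mapsto I_e(H)$ with $H$ regular. So $\Gamma$ is bounded, and by the Lindelöf property a countable subfamily has the same infimum.

Choose $m_0>0$ so that $\ell^-(e,g(e)-3m_0)\ge c$ on $\partial E$. Let $H\in\mathcal B$ and $m=\sup_{s\ge0}|H(s)|$. If $m\le m_0$, Bernstein's inequality gives $|H|\le3m_0$ on $[-1,0]$, so $I_e(H)\ge c$.

Suppose $m>m_0$. The even function $H(z^2)$ has second derivative bounded by $m$ on $\mathbb R$, so $|H'|\le m/2$ on $[0,\infty)$. Thus $|H|\ge m/4$ on some unit interval in $[0,\infty)$, and (2.1) gives $I_e(H)\ge c$. ∎

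**LEMMA 3.3.** *Let $e\in\partial E$, $|\xi|=1$ and $\lambda,\delta,\eta>0$. Suppose that $e-\tau\xi$ lies in $E$ for $0\le\tau\le\lambda$, in $K$ for $|\tau|\le\delta$, and outside $E$ for $-\delta\le\tau<0$. Then, for any $p_n\in\Pi_n$,*

$$\liminf_{n\to\infty}n^2\left(\int_{-\delta}^{\delta}+\ \eta\int_0^\lambda\right)\ell\big(e-\tau\xi,\,p_n(e-\tau\xi)\big)\,d\tau\ge\frac\lambda4\Gamma(e).$$

*Proof.* We may pass to a subsequence along which the expression converges to its lower limit, and assume that limit finite. By (2.1), $|p_n(e-\tau\xi)|\le1+\max_E|g|$ on $[0,\lambda]$ outside a set of measure $O(n^{-2})$. By Remez's inequality, these polynomials are uniformly bounded on $[0,\lambda]$.

Put $G_n(s)=p_n(e-\lambda s\xi/4n^2)-g(e)$. Bernstein's inequality gives

$$|G_n(4n^2\sin^2(z/2n))|\le C\exp|\operatorname{Im}z|.$$

So a subsequence of $G_n$ converges locally uniformly to some $H\in\mathcal B$. Substitute $\tau=\lambda s/4n^2$ in the first integral. Fatou's lemma gives the lower bound $\lambda I_e(H)/4$. ∎

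**THEOREM 3.4.** *If $E$ is convex, then $\liminf n^2\Delta_n\ge\frac14\int_{\partial E}\Gamma w\,dS$.*

*Proof.* Let $(\xi_i)$ be dense in the unit sphere, and put $\lambda_i(e)=\max\{\lambda:e-\lambda\xi_i\in E\}$. Chords from $e$ through interior points near the opposite supporting hyperplane show that

$$w(e)=\sup_i\lambda_i(e)\langle\xi_i,\nu_e\rangle.$$

Given $\varepsilon>0$, there are therefore disjoint compact sets $Y_1,\dots,Y_k\subset\partial E$, with $\lambda_i(e)\langle\xi_i,\nu_e\rangle>0$ on $Y_i$, such that

$$\sum_i\int_{Y_i}\Gamma(e)\lambda_i(e)\langle\xi_i,\nu_e\rangle\,dS(e)\ge\int_{\partial E}\Gamma w\,dS-\varepsilon.$$

Choose $\delta$ so that their closed $\delta$-neighborhoods are disjoint and lie in $K$. The map $(e,\tau)\mapsto e-\tau\xi_i$ is injective on $Y_i\times\mathbb R$, with Jacobian $\langle\xi_i,\nu_e\rangle$.

Apply Lemma 3.3 to the minimizers $p_n$, integrate against this Jacobian, and sum over $i$. Fatou's lemma gives

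$$(1+k\eta)\liminf n^2L(p_n)\ge\frac14\left(\int_{\partial E}\Gamma w\,dS-\varepsilon\right).$$

Let $\eta\to0$ and then $\varepsilon\to0$. ∎

## 4. THE GENERAL FORM OF THE ERROR

In this section $E$ is convex. We construct polynomials that realize prescribed regular profiles along almost all of $\partial E$ at once.

We use the coordinates

$$t_n(e,s)=\lambda e,\qquad\lambda=1-\frac{w(e)s}{4n^2\langle e,\nu_e\rangle},$$

restricted to $\lambda>0$ and $t_n(e,s)\in K$. The factor $\lambda$ is bounded, and

$$n^2\,dt=\tfrac14\lambda^{d-1}w(e)\,ds\,dS(e),\qquad n^2D(t_n(e,s))\ge cs\quad(s\ge0).\tag{4.1}$$

The points of $E$ correspond to $s\ge0$. We say that functions $u_n$ converge *in the layer* to $X(e,s)$ if $u_n(t_n(e,s))\to X(e,s)$ in measure on $\partial E\times[-A,A]$ for every $A$. This convergence is metrizable, so diagonal arguments apply.

Define a polynomial kernel of degree at most $(2d+4)M$ by

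$$\Lambda_M(t)=c_dM^{d-1}\Phi_M(|t|^2)^{d+2},\qquad c_d^{-1}=\int_{\mathbb R^{d-1}}\operatorname{sinc}^{2d+4}|\xi|\,d\xi,$$

with $c_1=1$. A small ball of radius $r$ centered on $\partial E$ cuts out surface measure comparable to $r^{d-1}$. Hence (2.3) gives

$$\int_{\partial E}(1+M|t-y|)^4\Lambda_M(t-y)\,dS(y)\le C\qquad(t\in K).\tag{4.2}$$

Suppose that $e$ is a density point of $Y\subset\partial E$, that $M\to\infty$, and that $M|t-e|\to0$. Writing $\partial E$ as a graph over its tangent plane at $e$, we obtain from (2.5) and (4.2)

$$\int_Y\Lambda_M(t-y)\,dS(y)\to1,\qquad\int_{\partial E\setminus Y}\Lambda_M(t-y)\,dS(y)\to0.\tag{4.3}$$

Let $r(e)$ be the largest radius of a ball contained in $E$ and containing $e$. If $E$ contains a ball of radius $r_*$, then by Schütt and Werner [14] the set $\{r\ge\tau r_*\}$ carries at least the fraction $(1-\tau)^{d-1}$ of the surface measure, for $0<\tau<1$. In particular,

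$$\int_{\partial E}r(e)^{-1/2}\,dS(e)<\infty.\tag{4.4}$$

The first lemma supplies a barrier outside $E$.

**LEMMA 4.1.** *For each integer $j\ge d$ there are $B_n\in\Pi_n$, nonnegative on $K$, such that $B_n(t_n(e,s))$ is uniformly bounded for bounded $s$, and*

$$B_n\le\frac C{1+n^2D}\ \text{ on }E,\qquad B_n(t_n(e,s))\ge c\big(\sqrt{r(e)}\,|s|\big)^j\quad(s\le-1).$$

*Proof.* Take $M=\lfloor n/(j+3d+3)\rfloor$ and

$$B_n(t)=\int_{\partial E}\big(1+\Lambda_M(t-y)\big)\Phi_M(a_y(t))^{j+d-1}\,dS(y).$$

We have $a_y\ge D$ on $E$ and $a_y(t_n(e,s))\ge-C|s|/n^2$. The upper bounds follow from (2.3), (2.5) and (4.2).

Suppose $r=r(e)>0$. Since $e-r\nu_e+r\nu_y\in E$,

$$\tfrac r2|\nu_y-\nu_e|^2\le a_y(e)\le\langle y-e,\nu_y-\nu_e\rangle.$$

Hence $a_y(e)\le2|y-e|^2/r$. Let $s\le-1$ and $t=t_n(e,s)=\lambda e$. If $|y-e|\le c_0\sqrt r/n$, with $c_0$ a small constant, then

$$a_y(t)=\lambda a_y(e)-(\lambda-1)\langle y,\nu_y\rangle\le-c|s|/n^2.$$

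For these $y$ we also have $1+\Lambda_M(t-y)\ge c(n/|s|)^{d-1}$. Indeed, if $|s|/n$ is below a small constant, then $|t-y|\le1/M$ and (2.5) applies. Otherwise the term $1$ suffices.

These $y$ have measure at least $c(\sqrt r/n)^{d-1}$. By (2.4), $B_n(t)\ge cr^{(d-1)/2}|s|^j$, which is enough since $r\le1$. ∎

The kernel localizes at distance of order $1/n$. Over that distance a curved boundary leaves its tangent plane by order $1/n^2$, the width of the layer. To keep the exact constant we must correct for curvature, and the next lemma does so at negligible cost in degree.

**LEMMA 4.2.** *Let $0<\varepsilon<1/2$. There are a Borel set $Y\subset\partial E$ whose complement has measure less than $\varepsilon$, an integer $m$, numbers $\kappa\in[1-\varepsilon,1]$ and $r_0>0$, and a Borel family $\rho_y\in\Pi_m$, $y\in Y$, such that:*

(i) *$\rho_y\le1$ on $\mathbb R^d$ and $\rho_y\ge0$ on $E$;*

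(ii) *$\nabla\rho_y(y)=-\kappa m^2\nu_y/w(y)$;*

(iii) *$\rho_y(t)\le\varepsilon m^2|t-y|^2$ for $t\in\partial E$ with $|t-y|\le r_0$;*

(iv) *$\rho_y(t)\ge m^2D(t)$ for $t\in E$ with $|t-y|\le r_0$.*

*Proof.* Let $1/\tau$ be a large integer. By Alexandrov's theorem [13], $\partial E$ has a second-order Taylor expansion over its tangent plane at almost every $y$. Let $Q_y\ge0$ be the quadratic term, composed with projection onto that plane, and put

$$\tilde Q_y(t)=Q_y(t-y)-\tau^3|t-y|^2.$$

We can choose $Y$ of the required size and $r_1>0$ so that the forms $Q_y$, $y\in Y$, are bounded and, for $|t-y|\le r_1$,

$$\tilde Q_y(t)\le a_y(t)\quad(t\in E),\qquad a_y(t)-\tilde Q_y(t)\le2\tau^3|t-y|^2\quad(t\in\partial E).\tag{4.5}$$

Take an integer $l\ge1/r_1$ and put $\psi_y(t)=\Phi_l(|t-y|^2)$. For $t\in E$, the point $y+\psi_y(t)(t-y)$ lies in $E$ and, by (2.3), within $r_1$ of $y$. Applying (4.5) there and using homogeneity gives $\psi_y\tilde Q_y\le a_y$ on $E$. Since $Q_y\ge0$, another use of (2.3) yields

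$$0\le a_y-\psi_y\tilde Q_y\le a_y+\tau^3/l^2\qquad\text{on }E.$$

Let $k=l/\tau$ and $w_0=\inf w>0$, and define

$$\tilde\rho_y=\frac{k^2\,\Phi_k(a_y/w(y))}{1+\tau/w_0}\cdot\frac{a_y-\psi_y\tilde Q_y}{w(y)},\qquad\rho_y=4\tilde\rho_y(1-\tilde\rho_y).$$

By (2.3), $0\le\tilde\rho_y\le1$ on $E$, so (i) holds. The degree of $\rho_y$ is at most $m=2(k+2l)=2k(1+2\tau)$. Thus (ii) holds with $\kappa=(1+2\tau)^{-2}(1+\tau/w_0)^{-1}$.

Uniformly in $y$ we have $(1-\psi_y)\tilde Q_y=O(|t-y|^4)$. So for small $r_0$, (4.5) gives $\rho_y(t)\le3\tau^3m^2|t-y|^2/w_0$ at the points in (iii). Taking $\tau$ small gives (iii) and $\kappa\ge1-\varepsilon$.

By (i), the family $\rho_y$ is bounded in $\Pi_m$. Since $\kappa/w(y)\ge2$, we can decrease $r_0$ so that $\langle\nabla\rho_y,\nu_y\rangle\le-m^2$ within $2r_0$ of $y$. For $t$ as in (iv),

$$0\le\rho_y(t+D(t)\nu_y)\le\rho_y(t)-m^2D(t).\qquad∎$$

**THEOREM 4.3.** *Let $e\mapsto H^e$ be a Borel map on $\partial E$ with finitely many values, each regular. There are $\tilde p_n\in\Pi_n$ that converge in the layer to $g(e)+H^e(s)$ and satisfy*

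$$\limsup n^2L(\tilde p_n)\le\frac14\int_{\partial E}I_e(H^e)w(e)\,dS(e).$$

*Proof.* Let $q_N^e$ be the polynomials belonging to $H^e$, with a common $\sigma<1$. Fix $\varepsilon$ and apply Lemma 4.2. Put $N=\lfloor n/m\rfloor$, $M=\lfloor(1-\sigma)n/(2d+4)\rfloor$, and

$$P_n(t)=\int_Yq_N^y(\rho_y(t))\Lambda_M(t-y)\,dS(y).$$

Then $P_n\in\Pi_n$. In what follows the constants do not depend on $\varepsilon$, provided $n\ge n(\varepsilon)$. First,

$$P_n\le C\ \text{ on }K,\qquad|P_n|\le\frac C{1+n^2D}\ \text{ on }E.\tag{4.6}$$

The first bound follows from (i), (3.3) and (4.2). For the second, use (iv) and (3.3) when $|t-y|\le r_0$. By (4.2), the remaining $y$ contribute at most $C(Mr_0)^{-4}\le n^{-2}$.

Next, let $e\in Y$ be a density point of $\{y\in Y:H^y=H^e\}$. Let $|s|\le A$ and $t=t_n(e,s)$. Since $\rho_y(e)\ge0$ and $|t-e|\le CA/n^2$, Markov's inequality and Taylor's formula give $4N^2\rho_y(t)\ge-CA-1$. Thus $|q_N^y(\rho_y(t))|\le C_A$ for all $y\in Y$.

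By (4.2), the points with $|y-e|>\varepsilon^{-1/4}/n$ have kernel mass at most $C\varepsilon$. Uniformly for the other $y\in Y$, (ii) and (iii) give

$$4N^2\rho_y(t)=4N^2\rho_y(e)+\kappa s+o(1),\qquad0\le4N^2\rho_y(e)\le4\sqrt\varepsilon.$$

It follows from (4.3) that

$$\limsup_{n\to\infty}|P_n(t_n(e,s))-H^e(s)|\le C_A\sqrt\varepsilon.$$

Letting $\varepsilon\to0$ sufficiently slowly with $n$, we obtain polynomials $P_n\in\Pi_n$ that satisfy (4.6) and converge in the layer to $H^e(s)$.

Take $B_n$ from Lemma 4.1 with $j\theta\ge2$. For $0<\eta\le1$ put

$$\tilde p_n=g_n+P_n-\eta B_n.$$

At $t=t_n(e,s)$ with $s\ge0$, (2.2), (4.1) and (4.6) give

$$\ell(t,\tilde p_n)\le\ell^+(t,g+P_n)+\frac{C\eta}{(1+s)^2}+\frac{C\delta_n^2}\eta,\qquad\ell^+(t,g+P_n)\le\frac C{(1+s)^2}.$$

For $s<0$, monotonicity, (2.2) and Lemma 4.1 give

$$\ell(t,\tilde p_n)\le\min\left\{\ell^-(t,g_n+P_n),\ C_\eta\big(1+\sqrt{r(e)}\,|s|\big)^{-2}\right\}.$$

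The last function is integrable in $(e,s)$ by (4.4). Since $n\delta_n\to0$, (4.1) and dominated convergence yield

$$\limsup n^2L(\tilde p_n)\le\frac14\int_{\partial E}I_e(H^e)w(e)\,dS(e)+C\eta.$$

Finally let $\eta\to0$ sufficiently slowly with $n$. Then $\eta B_n\to0$ in the layer. ∎

Take the sequence $H_k$ of Lemma 3.2, and let $H^e$ minimize $I_e$ among $H_1,\dots,H_k$. Lemma 2.1 and Theorem 4.3 give

$$\limsup n^2\Delta_n\le\frac14\int_{\partial E}\min_{i\le k}I_e(H_i)\,w(e)\,dS(e).$$

As $k\to\infty$, the right side decreases to the lower bound of Theorem 3.4. This establishes our main result.

**THEOREM 4.4.** *Let $\phi$ be as in Section 1, let Assumption A hold, and let $E$ be a convex body. Then*

$$\lim_{n\to\infty}n^2\left(\int_K\phi(f)\,dt-\int_K\phi(x_n)\,dt\right)=\frac14\int_{\partial E}\Gamma(e)w(e)\,dS(e),$$

*with $\Gamma$ given by (3.1). The limit is finite and positive. It depends only on $\phi$, $E$, and the values of $\alpha,f,\beta$ on $\partial E$.*

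## 5. NONCONVEX SETS

Smooth concave parts of the boundary do not change the order of the error, but a single re-entrant corner does.

**THEOREM 5.1.** *Let Assumption A hold.*

(a) *If $E$ is the closure of a domain of class $C^2$, then $\Delta_n\asymp n^{-2}$.*

(b) *If $d=2$ and $E$ is a simple nonconvex polygon, then $\Delta_n\asymp n^{-2}\log n$.*

*Proof.* **Upper bounds.** In (a) let $R\equiv\operatorname{diam}K$, and in (b) let $R(t)$ be the distance from $t$ to the set of vertices. Then $R$ is 1-Lipschitz and $D\le R$ on $K$. Put $\omega=n^2RD$.

Let $Z$ be the set of points outside $E$ and within $1/n$ of $K$. For $z\in Z$, let $z'$ be a nearest point of $E$, and put

$$\nu=\frac{z-z'}{D(z)},\qquad r_z=\max\{D(z),c_0R(z)\},\qquad u_z(t)=|t-z'-r_z\nu|^2-r_z^2.$$

For a small constant $c_0$, the ball $\{u_z<0\}$ misses $E$. Also, when $D(z)<c_0R(z)$,

$$\langle t-z',\nu\rangle=D(t)+O(|t-z|^2)\qquad(t\notin E,\ |t-z|\le c_0R(z)).\tag{5.1}$$

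In (a) these facts follow from the exterior ball condition and the $C^2$ regularity of the signed distance. In (b) they hold because, when $D(z)<c_0R(z)$, only one side comes within $4c_0R(z)$ of $z$.

Choose an integer $j\ge2/\theta$, let $M=\lfloor n/(2d+4+2j)\rfloor$, and define

$$B_n(t)=n^d\int_Z\Phi_M(|t-z|^2)^{d+2}\,\Phi_M(u_z(t))^j\,dz.$$

Then $B_n\in\Pi_n$. It is nonnegative on $K$, where both arguments of $\Phi_M$ are at most $1$.

For $t\in E$ we have $u_z(t)\ge2r_zD(t)$ and $D(t)\le|t-z|$. Hence $R(t)D(t)\le Cu_z(t)+|t-z|^2$, and (2.3) gives $B_n\le C/(1+\omega)$ on $E$.

Now let $t\in K\setminus E$, with $\omega(t)$ above a large constant. Then $nR(t)$ and $n^2D(t)$ are large. The points $z\in Z$ with $|z-t|\le1/n$ have measure at least $cn^{-d}$, and for them $r_z\ge c_0R(t)/2$.

If $r_z=D(z)$, then $u_z(t)\le n^{-2}-r_z^2$. Otherwise $a=\langle t-z',\nu\rangle$ satisfies $a\ge D(t)/2$ by (5.1), and $a\le D(z)+1/n\le3r_z/2$. Hence

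$$u_z(t)\le n^{-2}+a^2-2r_za\le n^{-2}-r_zD(t)/4.$$

In both cases $n^2u_z(t)\le-c\,\omega(t)$, so $B_n(t)\ge c\,\omega(t)^j$ by (2.4). Now (2.2) gives

$$\Delta_n\le L(g_n-B_n)\le C\delta_n^2+C\int_K(1+\omega)^{-2}\,dt.$$

In (a) the integral is $O(n^{-2})$. In (b) the region $R\le1/n$ has area $O(n^{-2})$. The set $\{\tau\le R\le2\tau,\ D\le h\}$ has area $O(\tau h)$, so each of the remaining $O(\log n)$ dyadic regions contributes $O(n^{-2})$.

**Lower bounds.** In (a), integrate Lemma 3.3 over a small piece of $\partial E$, with a fixed transversal direction and small $\lambda=\delta$. Lemma 3.2 then gives $\liminf n^2\Delta_n>0$.

In (b), move a re-entrant vertex to the origin, and choose $\eta>0$ with $\ell^-(0,g(0)-16\eta)>0$. After an affine change of variables, which drops the normalization of $K$, we may assume the following. The square $[-1,1]^2$ lies in $K$, a point $t=(x,y)$ of the square lies outside $E$ exactly when $y>|x|$, and on the square

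$$|g(t)-g(0)|\le\eta,\qquad\ell^-(t,g(0)-16\eta)\ge c.$$

We claim that for $p\in\Pi_n$ and $1/n\le y\le1/2$,

$$\int_{-1}^1\ell\big((x,y),p(x,y)\big)\,dx\ge\frac c{n^2y}.\tag{5.2}$$

Integration in $y$ then finishes the proof.

Write $q(x^2)=\frac12(p(x,y)+p(-x,y))-g(0)$, and substitute $x^2=y^2+(1-y^2)\sin^2(\vartheta/2)$. Then $\Psi(\vartheta)=(1-x^2)q(x^2)$ is a cosine polynomial of degree at most $n$.

Suppose first that $\max_{\mathbb R}|\Psi|\ge6\eta$. By Bernstein's inequality, $|\Psi|\ge3\eta$ on a subinterval of $[0,\pi]$ of length $1/2n$. For the corresponding $x\in[y,1)$, one of the values $p(\pm x,y)$ differs from $g$ by at least $2\eta/(1-x^2)$. At that point $\ell\ge c/(1-x^2)$, by (2.1). Since

$$\frac{dx}{1-x^2}=\frac{\tan(\vartheta/2)}{2x}\,d\vartheta\ge\frac{c\,\vartheta}{y+\vartheta}\,d\vartheta,$$

and the last density is increasing, (5.2) follows.

Suppose instead that $\max_{\mathbb R}|\Psi|<6\eta$. Then $|\Psi(i\tau)|\le12\eta$ for $0\le\tau\le1/2n$. Hence $|q(x^2)|\le16\eta$ for $y^2-c/n^2\le x^2<y^2$. For these $x$, one of the values $p(\pm x,y)$ is at least $g(0)-16\eta$, and there $\ell\ge c$. They include an interval of length at least $c/(n^2y)$, which again gives (5.2). ∎

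## 6. EXAMPLES

In this section Assumption A holds and $E$ is convex.

**1. Boltzmann–Shannon entropy.** Let $\phi(u)=u\log u$, $\alpha\equiv0$ and $\beta\equiv+\infty$. Since $\log x_n\in\Pi_n$, we have $\Delta_n=\int_Kf\log(f/x_n)\,dt$. Formula (3.1) gives $\Gamma(e)=\gamma f(e)$, where

$$\gamma=\inf_{H\in\mathcal B}\left\{\int_{-\infty}^0\exp H\,ds+\int_0^\infty(\exp H-1-H)\,ds\right\}.$$

Lemma 3.2 shows that $0<\gamma<\infty$. We do not have a closed form for $\gamma$.

**2. $L^2$ estimation.** Here the extremal problem can be solved. Define

$$H^*(s)=-\int_0^1j_0J_1(j_0\tau)\,J_0\Big(\tau\sqrt{s+j_0^2}\Big)\,d\tau.$$

**THEOREM 6.1.** *Let $\phi(u)=u^2/2$, let Assumption A hold with $E$ convex, and put $b=f-\alpha$ on $\partial E$. Suppose that $\beta-\alpha\ge3b/2$ on $\partial E$. Then*

$$\Gamma(e)=\tfrac12j_0^2J_1(j_0)^2\,b(e)^2.$$

*The solutions $x_n$ converge in the layer to $\alpha(e)+b(e)(1+H^*(s))^+$, and*

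$$\lim_{n\to\infty}n^2\|x_n-f\|_2^2=\frac{j_0^2J_1(j_0)^2}4\int_{\partial E}b^2w\,dS.\tag{6.1}$$

*Proof.* For a complex vector $\zeta$ we have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. Together with $|J_0(z)|\le\exp|\operatorname{Im}z|$, this shows that $H^*\in\mathcal B$.

The measure $j_0J_1(j_0\tau)\,d\tau$ is a probability measure on $[0,1]$. Also $J_0\ge1$ on the imaginary axis, and $-1/2<J_0\le1$ on the real axis. Hence $H^*\le-1$ for $s\le-j_0^2$, and $-1\le H^*<1/2$ for $s\ge-j_0^2$. Since $g=f$ on $E$,

$$T_e(g+bH^*)=\alpha+b(1+H^*)^+.$$

The derivative of the integrand of $I_e$ at $bH^*$ is therefore $bV$, where

$$V=(1+H^*)^+-\chi_{(0,\infty)}.$$

Moreover $I_e(bH^*)=\frac12b^2\int V^2\,ds$, and $V=0$ for $s\le-j_0^2$.

Identify functions of $s\ge-j_0^2$ with radial functions on $\mathbb R^2$ by $s=|\zeta|^2-j_0^2$. Area measure becomes $\pi\,ds$. Let $\chi$ be the characteristic function of the disc of radius $j_0$. Let $\mathsf P$ be the orthogonal projection of $L^2(\mathbb R^2)$ onto the functions whose Fourier transform vanishes outside the unit disc. Since $\hat\chi(\xi)=2\pi j_0J_1(j_0|\xi|)/|\xi|$, Fourier inversion gives

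$$H^*=-\mathsf P\chi,\qquad V=\chi-\mathsf P\chi.$$

If $H\in\mathcal B$ and $I_e(H)<\infty$, then $H(\zeta\cdot\zeta-j_0^2)$ is entire, square integrable on $\mathbb R^2$, and $O(\exp|\operatorname{Im}\zeta|)$. By the Paley–Wiener theorem it lies in the range of $\mathsf P$. Thus $\int V(H-bH^*)\,ds=0$, and convexity shows that $bH^*$ minimizes $I_e$.

Plancherel's theorem and the identity $(J_0^2+J_1^2)'(\tau)=-2J_1(\tau)^2/\tau$ give

$$\int V^2\,ds=2j_0^2\int_{j_0}^\infty\frac{J_1(\tau)^2}\tau\,d\tau=j_0^2J_1(j_0)^2.$$

This proves the formula for $\Gamma$.

Let $I$ be the edge functional for $\alpha=0$, $f=1$, $\beta=+\infty$. Then $I_e(bH)\le b^2I(H)$ for all $H$, with equality for $H^*$. Lemma 3.1 gives regular $H_k\to H^*$ with $\limsup I(H_k)\le I(H^*)$. Apply Theorem 4.3 to $\tilde b(e)H_k$, where $\tilde b$ is a positive simple function. Let $\tilde b\to b$ uniformly and then $k\to\infty$. A diagonal choice gives $\tilde p_n\in\Pi_n$ that converge in the layer to $g+bH^*$ and, by Theorem 4.4, satisfy

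$$L(\tilde p_n)-L(p_n)=o(n^{-2}).$$

The function $x_n-f$ is orthogonal to $\Pi_n$, and $T_t$ is nondecreasing and 1-Lipschitz. Therefore

$$L(\tilde p_n)-L(p_n)=\int_K\int_{p_n(t)}^{\tilde p_n(t)}\big(T_t(v)-x_n(t)\big)\,dv\,dt\ge\frac12\int_K|T_t(\tilde p_n)-x_n|^2\,dt.$$

By (4.1), $x_n$ has the asserted limit in the layer, and $x_n-f\to bV$ there. Fatou's lemma gives the lower bound in (6.1). Finally, $\ell(t,v)\ge\frac12(T_t(v)-f(t))^2$ gives $\|x_n-f\|_2^2\le2\Delta_n$, and Theorem 4.4 gives the upper bound. ∎

**3. Reconstruction of a convex body.** In Example 2 take $f=\chi_E$, $\alpha\equiv0$ and $\beta\equiv+\infty$. The constant $j_0^2J_1(j_0)^2$ is approximately $1.559$, and the integral in (6.1) is

$$\int_{\partial E}w\,dS=d\big(|E|+V(E,\dots,E,-E)\big),$$

where $V$ now denotes mixed volume. Minkowski's first inequality, and the inclusion $-E\subset dE$ when the centroid is at the origin [13], give

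$$2d\,|E|\le\int_{\partial E}w\,dS\le d(d+1)|E|.$$

Equality holds on the left exactly for centrally symmetric bodies, and it holds on the right for simplices. Thus all centrally symmetric bodies of a given volume have the same asymptotic error, and no convex body of that volume has a larger one than the simplex.

Without the bound, the estimate is a polynomial, and every $p\in\Pi_n$ satisfies $\|p-\chi_E\|_2\ge cn^{-1/2}$. To see this, restrict to short parallel segments bisected by $\partial E$. The normalized Legendre coefficient of $\operatorname{sign}\tau$ of odd index $k$ has exact order $1/k$, so each segment contributes at least $c/n$ to the squared error.

There is also a consequence for stability. If a measurable set $E'\subset K$ has the same moments as $E$ up to degree $n$, then $\chi_{E'}$ is feasible and has the same norm as $\chi_E$. Since $x_n$ is the feasible point of least norm, both functions lie within $\sqrt{2\Delta_n}$ of it. Hence

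$$|E\mathbin\triangle E'|\le8\Delta_n=O(n^{-2}).$$

For exact moments this improves the order $1/n$ in [8], although our constant depends on $E$. We make no claim that this last estimate is optimal.

**4. Other entropies.** Theorem 4.4 covers the cosh entropy, the Fermi–Dirac entropy when $0<f<1$ on $E$, and $\phi(u)=|u|^p/p$ for $1<p<\infty$ when $f$ has no zero on $E$. Replacing $\phi(u)$ by $\phi(-u)$ gives the corresponding results when $f$ jumps to the upper bound. The Burg entropy is not covered.

## 7. CONCLUSIONS

Under Assumption A, the truncation in (1.1) gives an entropy gap of order $n^{-2}$ for a jump along any convex or $C^2$ boundary. For convex bodies the constant separates into a one-dimensional extremal value and the width, and curvature does not enter. A re-entrant corner of a polygon costs a factor $\log n$.

We have not determined the constants in Theorem 5.1. For smooth nonconvex sets it seems likely that the width should be replaced by a quantity derived from the pluricomplex Green function of $E$.
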